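\documentclass[preprint,11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\RC}{\operatorname{RC}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}
\begin{frontmatter}
\title{Computing the Nucleon of Matching Games\\ in Strongly Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nucleon divides the value of a cooperative game so that the ratios of
coalition payoffs to coalition values are lexicographically as large as
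possible. Aziz and Cs\'aji recently gave a weakly polynomial combinatorial
algorithm for the nucleon of a matching game and asked for a strongly
polynomial one. We provide one. For a graph with nonnegative rational
weights, $n$ vertices and at most $m\ge n$ edges, our deterministic
combinatorial algorithm uses $O(n^{5/2}m^{3/4}\log^2n)$ arithmetic
operations, whether or not the core is empty. A randomized variant uses
$n^2m^{1+o(1)}$ operations and is correct with high probability. The method
extends to every monotone integer-valued game that satisfies a two-player
exchange inequality. For such a game, $O(n^4)$ value queries and
$O(n^4\log^2n)$ operations suffice. This covers matching games with public
vertices and markets for single units on capacitated networks.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

When agents create value in pairs, a market has to select the pairs and
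then split the proceeds. A matching game describes both tasks with one
weighted graph. The players are the vertices, and a group is worth the
heaviest matching on its members. Housing markets, roommate problems and
pairwise kidney exchange all fit this model \cite{SS71,BBJ23}. If the graph
has odd cycles, the proceeds may be too small to pay every group its worth,
and some rule has to spread the shortfall.

The nucleon of Faigle, Kern, Fekete and Hochst\"attler \cite{FKFH98}
spreads it in relative terms. It is found in stages. Each stage raises a
level $\alpha$ as far as possible, subject to paying $\alpha$ times its
value to every coalition whose payoff is still undetermined.

Must the number of steps needed to compute the nucleon grow with the length
of the weights? It does in both known algorithms for matching games. The
algorithm of \cite{FKFH98} solves linear programs. Aziz and Cs\'aji
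\cite{AC26} replace these by shortest paths and flows, but they locate each
level by bisection. Multiplying out the bounds in their analysis gives
$O(n^6\log(n+\Omega))$ maximum-weight matching computations, where $\Omega$
is the total weight after scaling to integers. Their first concluding
question is whether a strongly polynomial algorithm exists. The obstacle is
that $\alpha$ multiplies the edge weights. The constraints of a stage
therefore contain optimal values of parametric matching problems, and these
problems change from one stage to the next.

\paragraph{Our contributions} We answer this question and extend the result
to a larger class of games.
\begin{enumerate}
\item \emph{Matching games.} For nonnegative rational weights, we give a
deterministic, combinatorial, strongly polynomial algorithm that uses
$O(n^{5/2}m^{3/4}\log^2n)$ operations, where $m$ is the larger of $n$ and
the number of edges (Theorem~\ref{thm:matching}). Its cost is that of
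$O(n\log^2n)$ weighted matching computations and fewer than $n$
minimum-ratio cycle computations. A randomized variant uses $n^2m^{1+o(1)}$
operations and is correct with high probability.
\item \emph{Exchange games.} For every monotone integer-valued game with
the exchange property of Definition~\ref{def:exchange}, we compute the
nucleon with $O(n^4)$ value queries and $O(n^4\log^2n)$ operations
(Theorem~\ref{thm:exchange}). The earlier algorithms write the value of a
coalition as a sum over disjoint pairs of its members. Exchange games need
not admit such a sum.
\end{enumerate}
The proofs also show that the nucleon of these games is a single point,
unless the game is that of one edge.

The algorithms rest on one structural fact. At every level after the first
stage, there is a coalition, which we call a center, such that only the
coalitions differing from it in at most two players need to be constrained.
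The center moves as $\alpha$ grows. Each move raises its payoff under the
final allocation, and this limits the number of moves to $O(n^2)$ over all
stages together. Between two moves, finding the best level is a
minimum-ratio cycle problem.

Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:model} fixes notation. Section~\ref{sec:exchange} treats
exchange games, which already settles the question of \cite{AC26}.
Section~\ref{sec:matching} gives the faster algorithm for matching games.

\section{Related work}\label{sec:related}

\paragraph{The nucleon}
The closest results are those of \cite{FKFH98} and \cite{AC26}. We take
three tools from them: the stage scheme, the description of a
matching-game stage by edge and singleton inequalities
(Lemma~\ref{lem:fkfh}), and the treatment of two-variable inequalities by
shortest paths and flows. The paper \cite{AC26} also proves NP-hardness for
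$b$-matching games with capacities at most three and for partitioned
matching games of width at most three.

\paragraph{The nucleolus}
For the additive objective, $O(n^4)$ algorithms are known for assignment
games \cite{SR94} and for matching games with a nonempty core \cite{BKP12}.
General matching games are solved with the ellipsoid method \cite{KPT20}.
Ebert and Ellerbrock \cite{EE26} study separation over the coalitions whose
payoff is undetermined. Liu, Xiao, Chen and Fang \cite{LXCF26} use base
exchanges to obtain small programs for matroid packing games with a
nonempty core. Solymosi \cite{Sol19} reduces weighted nucleoli of games
with a nonempty core to dually essential coalitions.
Remark~\ref{rem:core} is a statement of that kind.

\paragraph{Exchange properties and parametric search}
Our exchange inequality is a variant of the axioms for valuated
delta-matroids \cite{DW91} and for M-convex functions on jump systems
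\cite{Mur06}. The decomposition in Lemma~\ref{lem:split} and the
steepest-ascent argument in Lemma~\ref{lem:list} are standard in that
theory \cite{Mur06,MT06}. We list the pieces of a convex function by the
method of Eisner and Severance \cite{ES76}. The ratio-cycle algorithms we
call are based on Megiddo's parametric search \cite{Meg83}.

\section{Preliminaries}\label{sec:model}

\subsection{Games and the nucleon}

A \textbf{game} is a function $v:2^N\to\R$ with $v(\emptyset)=0$. All our
games are \textbf{monotone}: $v(S)\le v(S')$ whenever $S\subseteq S'$. Let
$n=|N|$, $W=v(N)$ and $x(S)=\sum_{i\in S}x_i$, and let
$I=\{x\ge0:x(N)=W\}$. For $x\in I$, sort the ratios $x(S)/v(S)$ of the
proper coalitions of positive value in nondecreasing order. The
\textbf{nucleon} consists of the $x\in I$ for which this list is
lexicographically largest.

In the \textbf{matching game} of a simple graph $G=(N,E)$ with weights
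$w\ge0$, the value $v(S)$ is the maximum weight $\nu(G[S])$ of a matching
in $G[S]$. We write $V(M)$ for the set of vertices covered by a matching
$M$, and put $m=\max\{n,|E|\}$.

\subsection{Exchange games}

A set is \textbf{small} if it has one or two elements. A \textbf{neighbor}
of a coalition $B$ is a coalition $B\sd A$ with $A$ small.

\begin{definition}[Exchange game]\label{def:exchange}
A monotone game is an \textbf{exchange game} if for all coalitions
$B\ne S$ there is a small set $A\subseteq B\sd S$ with
\begin{equation}\label{eq:exchange}
 v(B)+v(S)\le v(B\sd A)+v(S\sd A).
\end{equation}
\end{definition}

For $A\subseteq B\sd S$, additive functions satisfy \eqref{eq:exchange}
with equality. So \eqref{eq:exchange} passes from $v$ to $\alpha v-x$, for
every $\alpha\ge0$ and every vector $x$.

\begin{lemma}\label{lem:split}
Let $v$ be an exchange game, and let $g=\alpha v-x$ with $\alpha\ge0$. For
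all $B$ and $S$, the set $B\sd S$ has a partition into small sets
$A_1,\dots,A_r$ with
\[
 g(S)-g(B)\le\sum_{j=1}^r\bigl(g(B\sd A_j)-g(B)\bigr).
\]
\end{lemma}

\begin{proof}
If $B\ne S$, then \eqref{eq:exchange} gives
\[
 g(S)-g(B)\le\bigl(g(B\sd A)-g(B)\bigr)+\bigl(g(S\sd A)-g(B)\bigr).
\]
Apply induction to $B$ and $S\sd A$, whose symmetric difference is
$(B\sd S)\setminus A$.
\end{proof}

\begin{lemma}\label{lem:parts}
In a matching game, $B\sd S$ has a partition into small sets each of which
satisfies \eqref{eq:exchange}. In particular, matching games are exchange
games.
\end{lemma}

\begin{proof}
Take maximum-weight matchings of $G[B]$ and $G[S]$, and consider their
union as a graph on $B\cup S$. Its components are paths, possibly trivial,
and cycles. A player in $B\sd S$ has degree at most one, so each component
meets $B\sd S$ in a set $A$ of size at most two. Swapping the two matchings
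on this component gives matchings in $G[B\sd A]$ and $G[S\sd A]$ with the
same total weight.
\end{proof}

We call these small sets the \textbf{parts} of $B\sd S$.

\begin{example}[Further exchange games]\label{ex:games}
(a) Suppose the graph has a set $Z$ of additional public vertices, open to
every coalition, and let $v(S)=\nu(G[S\cup Z])-\nu(G[Z])$.
Lemma~\ref{lem:parts}, applied to $B\cup Z$ and $S\cup Z$, shows that $v$
is an exchange game.

(b) Suppose each player wants to buy or sell one unit of a good at some
node of a directed network with integer capacities. All costs and
valuations are nonnegative, and $v(S)$ is the largest surplus that trade
within $S$ can achieve. Add a hub node, with a unit-capacity arc to the
node of each seller and from the node of each buyer. Take optimal integral
circulations for $B$ and $S$, and let $i\in B\sd S$. If neither uses the
arc of $i$, then $A=\{i\}$ satisfies \eqref{eq:exchange}. Otherwise a
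conformal cycle decomposition of their difference contains a simple cycle
through that arc. It uses the arc of exactly one other player $j$. Moving
one unit on this cycle from one circulation to the other proves
\eqref{eq:exchange} for $A=\{i,j\}\cap(B\sd S)$.
\end{example}

\subsection{Running times}

We count arithmetic operations and comparisons. An algorithm is
\textbf{strongly polynomial} if this count is polynomial in $n$ and all
numbers that occur have length polynomial in the input length. For a game
given by an oracle, the input length is $n+\log(W+1)$.

Consider a simple digraph with $O(n)$ nodes and $O(m)$ arcs. Each arc has a
cost and a nonnegative transit time, and every cycle has positive total
time. Let $\RC(n,m)$ be the number of operations needed to find the
minimum cost-to-time ratio of a cycle. Bringmann, Hansen and Krinninger
\cite[Theorem~4.3]{BHK17} give a deterministic strongly polynomial
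algorithm with
\begin{equation}\label{eq:rc}
 \RC(n,m)=O(n^{3/2}m^{3/4}\log^2n).
\end{equation}

\section{A strongly polynomial algorithm for exchange games}
\label{sec:exchange}

\begin{theorem}\label{thm:exchange}
The nucleon of an integer-valued exchange game can be computed by a
deterministic strongly polynomial algorithm with $O(n^4)$ value queries and
$O(n^4\log^2n)$ operations. The nucleon is a single point unless $v$ is the
matching game of a graph with exactly one edge $ij$ of positive weight. In
that case it is the segment $\{x\in I:x_i+x_j=W\}$.
\end{theorem}

Section~\ref{sec:stages} recalls the stages, and Section~\ref{sec:centers}
reduces each of them to the neighbors of a center.
Sections~\ref{sec:pair} and~\ref{sec:first} solve the resulting systems,
and Section~\ref{sec:alg1} bounds the movement of the center.

\subsection{Successive stages}\label{sec:stages}

We first dispose of the trivial cases. If $W=0$ or $n=1$, then $I$ is a
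point. Suppose that $W>0$ and $v(N\setminus\{i\})=v(N\setminus\{j\})=0$ for
distinct $i,j$. Every coalition of positive value then contains $i$ and
$j$, and Lemma~\ref{lem:split} with $B=\emptyset$ gives $W\le v(\{i,j\})$.
So $v$ is the game of the single edge $ij$, and its nucleon is the stated
segment. In the remaining case with $n=2$, the nucleon divides $W$ in
proportion to the singleton values. From now on we assume that $n\ge3$,
that $W>0$, and that $v(N\setminus\{i\})=0$ for at most one player $i$.

Let $P_0=I$ and $\alpha_0=0$. In stage $k$, put $D=\aff P_{k-1}$. A
coalition is \textbf{fixed} if its payoff is constant on $D$, and
\textbf{unfixed} otherwise. The level $\alpha_k$ is the maximum, over
$x\in P_{k-1}$, of the smallest ratio of an unfixed coalition of positive
value, and $P_k$ is the set of maximizers. The scheme stops when no such
coalition is left. By \cite[Lemma~1]{AC26}, which holds for all nonnegative
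games with $W>0$, the levels are nondecreasing, there are at most $n-1$
stages, and the last polytope is the nucleon.

If $P_{k-1}$ is not a point, then at least two players are unfixed. For one
of them, $N\setminus\{i\}$ is unfixed and has positive value. Hence the
scheme ends in a single point, which we denote by $x^*$. Since $v$ is
integral, every level is at most $W$.

For $\alpha\ge\alpha_{k-1}$, define
\[
 R(\alpha)=\{x\in D:\ x(S)\ge\alpha v(S)\text{ for every unfixed }S\}.
\]
Apart from $x(N)=W$, the polytope $P_{k-1}$ is defined by inequalities
$x(S)\ge\alpha_jv(S)$ with $0\le j<k$, where $j=0$ accounts for
nonnegativity. Those with $S$ fixed hold on all of $D$, and the others hold
on $R(\alpha)$. Thus $R(\alpha)\subseteq P_{k-1}$. It follows that
$R(\alpha)\ne\emptyset$ exactly when $\alpha\le\alpha_k$, and that
$P_k=R(\alpha_k)$.

We also use the following observation. An unfixed coalition has positive
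payoff at every point in the relative interior of $P_{k-1}$, because its
payoff is nonnegative and nonconstant on that polytope.

\subsection{Centers}\label{sec:centers}

Write $g(S)=\alpha v(S)-x(S)$. For fixed $S$, this number does not depend
on the choice of $x\in D$.

\begin{definition}[Center]
A fixed coalition $B$ is a \textbf{center} at level $\alpha$ if
$g(B)\ge0$ and $g(B)\ge g(S)$ for every fixed neighbor $S$ of $B$. The
\textbf{local system} of $B$ consists of $x\in D$ and the inequalities
$x(S)\ge\alpha v(S)$ for the unfixed neighbors $S$ of $B$.
\end{definition}

\begin{proposition}[Local description of a stage]\label{prop:local}
Let $B$ be a center at level $\alpha\ge\alpha_{k-1}$. Then $R(\alpha)$ is
the solution set of the local system of $B$. For every $x\in R(\alpha)$,
the coalition $B$ maximizes $g$ over all coalitions.
\end{proposition}

\begin{proof}
Points of $R(\alpha)$ clearly solve the local system. Conversely, let $x$
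solve it. Every neighbor $B'$ of $B$ satisfies $g(B')-g(B)\le0$, and an
unfixed neighbor satisfies $g(B')-g(B)\le-g(B)$. Given a coalition $S$,
take the partition from Lemma~\ref{lem:split}. All terms of the sum are
nonpositive, so $g(S)\le g(B)$.

The identity $y(S)-y(B)=\sum_j\bigl(y(B\sd A_j)-y(B)\bigr)$ holds for every
vector $y$. So if $S$ is unfixed, some $B\sd A_j$ is unfixed. Its term is
at most $-g(B)$, which gives $g(S)\le0$.
\end{proof}

\begin{example}[A center that moves]
Take two triangles and a separate edge $pq$, with all seven edges of weight
$10$. Join the triangles by a bridge of weight $9$. Then $W=39$ and
$\alpha_1=39/40$. The first stage pays $39/8$ to each triangle vertex and
$39/4$ to the pair $\{p,q\}$. In the second stage, the coalition $B$ of all
players except the ends of the bridge is a center up to level $13/12$.
Beyond that level, $N$ is a center. Its neighbors $N\setminus\{p\}$ and
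$N\setminus\{q\}$ give $\alpha_2=273/232$. The neighbors of $B$ alone would
have allowed the larger level $39/32$.
\end{example}

\subsection{Pair systems}\label{sec:pair}

An affine space is \textbf{signed} if $N$ can be partitioned into a set $F$
and \textbf{classes} so that the space has the parametrization
\begin{equation}\label{eq:signed}
 x_i=d_i\quad(i\in F),\qquad x_i=d_i+s_it_C\quad(i\text{ in class }C),
\end{equation}
with signs $s_i=\pm1$ and one free variable $t_C$ per class. We always take
$t_C$ to be the payoff of some member of $C$, and we call the $d_i$
\textbf{offsets}.

A \textbf{literal} is one of the expressions $0$, $t_C$ and $-t_C$. A
\textbf{pair system} consists of inequalities $z+z'\le b$, where $z$ and
$z'$ are literals with $z\ne-z'$. If $D$ is signed, then every local system
is a pair system: the payoff of a neighbor of $B$ differs from the constant
$x(B)$ by $\pm x_i$ or $\pm x_i\pm x_j$.

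\begin{lemma}\label{lem:pair}
Consider a pair system with at most $L$ inequalities, where
$n\le L=O(n^2)$.
\begin{enumerate}
\item[(a)] Its feasibility can be decided in $O(nL)$ operations. If it is
feasible, the affine hull of its solution set is signed and can be found
within the same bound.
\item[(b)] Suppose that the system is defined on $D$, and that each
inequality has the form $x(S)\ge\alpha q$ with $S$ unfixed and
$q\in\{0,\dots,W\}$. Given levels $\ell<u$ at which it is feasible and
infeasible, respectively, the largest feasible level can be found in
$O(nL\log n)+\RC(n,L)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Build a network whose nodes are the literals. The inequality
$z+z'\le b$ gives arcs from $-z'$ to $z$ and from $-z$ to $z'$, both of
length $b$. A potential $\pi$ is feasible if its increase along each arc is
at most the length of the arc. A solution of the system gives a feasible
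potential, by assigning to each literal its value. Conversely, a feasible
potential gives the solution $t_C=(\pi(t_C)-\pi(-t_C))/2$, in which the
slack of each inequality is the average of the slacks of its two arcs. So
Bellman--Ford decides feasibility.

If an arc lies on a cycle of length zero, its inequality is tight for every
solution. All other arcs can be shortened slightly without creating a
negative cycle. Hence an inequality with neither arc on such a cycle is
slack for some solution. The arcs on zero cycles are the tight arcs inside
the strong components of the tight subgraph of any feasible potential. We
thus obtain the implicit equalities, which define the affine hull. Imposing
one of them merges two classes, moves a class into $F$, or changes nothing.

(b) Among inequalities with the same left side, only the strongest matters.
It changes at $O(L)$ levels in total. Binary search over these levels,
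using (a), shrinks $[\ell,u]$ until one inequality per left side suffices.
The network is now simple, with arc lengths $a_e-\alpha q_e$.

At $\alpha=0$, a relative interior point of $P_{k-1}$ satisfies all
inequalities strictly. So $a(Z)>0$ for every cycle $Z$. The largest
feasible level is the minimum of $a(Z)/q(Z)$ over the cycles with $q(Z)>0$.
To find it, make $a$ nonnegative by subtracting a feasible potential, and
minimize $-q(Z)/a(Z)$ with $a$ as the transit time.
\end{proof}

\subsection{The first stage and exact arithmetic}\label{sec:first}

Let $\tau$ be the optimal value, and $Y$ the set of optimal solutions, of
\begin{equation}\label{eq:cover}
 \min\{y(N):\ y(A)\ge v(A)\text{ for every small }A\}.
\end{equation}

\begin{lemma}\label{lem:first}
We have $\alpha_1=W/\tau$ and $P_1=\alpha_1Y$, and every $x\in P_1$
satisfies $x(S)\ge\alpha_1v(S)$ for all $S\subseteq N$. The space
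$\aff P_1$ is signed. It can be computed in $O(n^3)$ operations, and in
$O(n(m+n\log n))$ operations for a matching game.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:split} with $B=\emptyset$, a feasible $y$ satisfies
$y(S)\ge v(S)$ for all $S$. In particular $\tau\ge W>0$. Small sets are
proper coalitions because $n\ge3$. So $x$ meets the first-stage constraints
at a level $\alpha>0$ exactly when $x(N)=W$ and $x/\alpha$ is feasible for
\eqref{eq:cover}. This proves the first assertions.

The constraints of \eqref{eq:cover} form a pair system with $t_i=y_i$. In
its network, the minimum of $\sum_i(\pi(t_i)-\pi(-t_i))$ over feasible
potentials is $2\tau$. As in \cite[Lemma~2]{AC26}, the dual is a
minimum-cost flow problem with $n$ unit supplies, and $n$ shortest-path
augmentations solve it. By complementary slackness, we obtain $Y$ by
turning into equations the inequalities that have a flow-carrying arc. Now
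apply Lemma~\ref{lem:pair}(a). In a matching game, the constraints of
nonadjacent pairs are redundant and can be left out.
\end{proof}

The algorithm below describes each later polytope by a local system. So
every $\aff P_k$ is signed, by induction.

The same induction bounds the size of the offsets. Integral potentials show
that $2\tau$ is an integer and that $Y$ has a half-integral point. Hence
the offsets of $\aff P_1$ have the common denominator $2\tau\le2nW$.
Suppose that the offsets of $\aff P_{k-1}$ have a common denominator
$\Lambda$. Then so do the numbers $a_e$. We have $\alpha_k=a(Z)/q(Z)$ for a
cycle $Z$ with $q(Z)\le(2n+1)W$. Shortest-path potentials at this level
give a point of $P_k$ with denominator $2\Lambda q(Z)$. Each new offset is
a coordinate of this point, or a sum or difference of two coordinates.
Therefore all levels and offsets have $O(n\log(nW))$ bits.

\subsection{The algorithm}\label{sec:alg1}

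Consider a stage $k\ge2$, a fixed coalition $B$ and a level $\gamma$. A
\textbf{pivot} from $(B,\gamma)$ is defined as follows. If $B$ has no fixed
neighbor of larger value, go to $(B,\max\{\gamma,W+1\})$. Otherwise choose
such a neighbor $S$ minimizing
\[
 \gamma'=\frac{x(S)-x(B)}{v(S)-v(B)},
\]
and go to $(S,\max\{\gamma,\gamma'\})$.

The pair $(B,\gamma)$ \textbf{passes} if $B$ is a center at level $\gamma$
and its local system is feasible there. This check costs more than a pivot,
so Algorithm~\ref{alg:exchange} pivots in batches.

\begin{algorithm}[t]
\caption{Nucleon of an exchange game}\label{alg:exchange}
\begin{algorithmic}[1]
\State compute $\alpha_1$ and $D=\aff P_1$;\
       $(B_0,\gamma_0)\gets(\emptyset,\alpha_1)$;\ $k\gets2$
\While{$D$ is not a point}
 \State make $n$ successive pivots from $(B_0,\gamma_0)$, obtaining
        $(B_1,\gamma_1),\dots,(B_n,\gamma_n)$
 \If{$(B_n,\gamma_n)$ passes}
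  \State $(B_0,\gamma_0)\gets(B_n,\gamma_n)$
 \Else
  \State find by binary search the last $j$ such that $(B_j,\gamma_j)$ passes
  \State $\alpha_k\gets$ the largest feasible level of the local system of $B_j$
  \State $D\gets$ the affine hull of its solutions at level $\alpha_k$
  \State $(B_0,\gamma_0)\gets(B_j,\alpha_k)$;\ $k\gets k+1$
 \EndIf
\EndWhile
\State \Return the point $D$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
The trivial cases and uniqueness were settled in Section~\ref{sec:stages}.
We show that each batch starts with a center $B_0$ at a level
$\gamma_0\in[\alpha_{k-1},\alpha_k]$. By Lemma~\ref{lem:first}, this holds
for the first batch.

\step{One batch.}
Suppose that $B_j$ is a center at level $\gamma_j\le\alpha_k$. As the level
rises, $g(B_j)$ does not decrease, and only neighbors of larger value can
overtake $B_j$. By the pivot rule, $B_j$ is therefore a center on all of
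$[\gamma_j,\gamma_{j+1}]$, and $g(B_{j+1})=g(B_j)$ at level $\gamma_{j+1}$.
If $\gamma_{j+1}\le\alpha_k$, then $R(\gamma_{j+1})\ne\emptyset$. In that
case Proposition~\ref{prop:local} shows that $B_j$ maximizes $g$ over all
coalitions. So does $B_{j+1}$, which is thus a center at level
$\gamma_{j+1}$.

By induction, every pair with $\gamma_j\le\alpha_k$ passes. Conversely, a
pair that passes has $R(\gamma_j)\ne\emptyset$ by
Proposition~\ref{prop:local}. So a pair passes exactly when its level is at
most $\alpha_k$.

\step{The end of a stage.}
The binary search finds $j$ with $\gamma_j\le\alpha_k<\gamma_{j+1}$. The
local system of $B_j$ describes $R(\alpha)$ on $[\gamma_j,\gamma_{j+1}]$,
so Lemma~\ref{lem:pair} yields $\alpha_k$ and $\aff P_k$. A neighbor $S$ of
$B_j$ that becomes fixed in this stage has $g(S)\le0\le g(B_j)$ at level
$\alpha_k$. Hence $B_j$ is a center at that level in stage $k+1$ as well.

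\step{The number of pivots.}
Call a pivot \emph{accepted} if the resulting pair passes. The accepted
pivots of all stages form one sequence of coalitions. Consider an accepted
pivot from $B$ to $S$, at level $\gamma'\ge\alpha_1>0$. Since $x^*\in D$,
\[
 x^*(S)-x^*(B)=\gamma'\bigl(v(S)-v(B)\bigr)>0.
\]
As $x^*\ge0$, the pivot adds one or two players, or it replaces a player by
one who receives more under $x^*$. Rank the players $1,\dots,n$ in
nondecreasing order of $x^*$. Every accepted pivot increases the sum of the
ranks in the coalition. So at most $n(n+1)/2$ pivots are accepted.

\step{Running time.}
Each stage has at most $n$ pivots that are not accepted. Hence there are
$O(n^2)$ pivots and $O(n)$ batches in total. Each pivot needs $O(n^2)$
queries and operations. There are $O(n\log n)$ checks, each costing
$O(n^3)$ operations. The calls of Lemma~\ref{lem:pair}(b) cost
$O(n^4\log^2n)$ in total by \eqref{eq:rc}. All pivot levels and arc lengths
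are computed directly from the current offsets and from values of $v$, so
they have polynomial length by Section~\ref{sec:first}.
\end{proof}

\begin{remark}\label{rem:core}
If some $x\in I$ pays every coalition its value, that is, if the core is
nonempty, then $\alpha_1=1$. On $P_1$ we then have
$g(S)\le(\alpha-1)v(S)\le g(N)$ for all $\alpha\ge1$. So $N$ is a center at
every later level, and all later stages use only the coalitions with $n-1$
or $n-2$ players.
\end{remark}

\section{A faster algorithm for matching games}\label{sec:matching}

Algorithm~\ref{alg:exchange} evaluates all neighbors of $O(n^2)$
coalitions, and its networks are dense. For matching games, we evaluate the
neighbors of only $O(n\log n)$ coalitions and use networks with $O(m)$
arcs.

\begin{theorem}\label{thm:matching}
The nucleon of a matching game with nonnegative rational weights can be
computed with
\[
 O\bigl(n^2(m+n\log n)\log^2n+n\cdot\RC(n,m)\bigr)
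\]
operations, using weighted matching, shortest paths and minimum-ratio
cycles. In particular, there is a deterministic strongly polynomial
algorithm with $O(n^{5/2}m^{3/4}\log^2n)$ operations. There is also a
randomized algorithm with $n^2m^{1+o(1)}$ operations that is correct with
high probability.
\end{theorem}

Multiply the weights by the product of their denominators. This scales the
nucleon by the same factor and makes $v$ integral. We keep the assumptions
of Section~\ref{sec:stages} and write $\sigma=m+n\log n$.

\subsection{Sparse stages}\label{sec:sparse}

Fix a stage $k\ge2$, with $D$ written as in \eqref{eq:signed}. Call $F$ and
the classes the \textbf{blocks}. Let $H$ be the spanning subgraph of $G$
formed by the fixed edges, and let $v_H$ be its matching game. An edge is
fixed exactly when it lies inside $F$ or joins two members of one class
with opposite signs. For $A\subseteq N$, let
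\[
 \mu_A=\max\{\alpha w(M)-x(V(M)):\ M\text{ a matching of }H-A\}.
\]
This number is nonnegative and does not depend on $x\in D$. Put $w(A)=0$
for a singleton $A$. The next lemma is the description from \cite{FKFH98},
in the form of \cite[Proposition~1]{AC26}, with nonadjacent pairs left out.

\begin{lemma}\label{lem:fkfh}
For $\alpha\ge\alpha_{k-1}$, the set $R(\alpha)$ consists of the $x\in D$
with $x(A)\ge\alpha w(A)+\mu_A$ for all unfixed singletons and unfixed
edges $A$.
\end{lemma}

\begin{proof}
For a matching $M$ of $H-A$, the coalition $A\cup V(M)$ is unfixed and has
value at least $w(A)+w(M)$. So the inequalities are necessary.

For the converse, split an unfixed coalition $S$ into the edges of a
maximum-weight matching and singletons. Some piece $A$ is unfixed, and it
contributes at least $\mu_A$ to $x(S)-\alpha v(S)$. The fixed edges
together contribute at least $-\mu_A$. Every other piece contributes a
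nonnegative amount.
\end{proof}

All these inequalities can be obtained from the neighbors of one coalition.
Write $g_H=\alpha v_H-x$.

\begin{proposition}[Sparse stages]\label{prop:sparse}
Let $\alpha\ge\alpha_{k-1}$, let $B_F$ maximize $\alpha v(S)-x(S)$ over
$S\subseteq F$, and put $B=B_F\cup(N\setminus F)$. Then $B$ is fixed, and
the following statements hold.
\begin{enumerate}
\item[(a)] We have $\mu_\emptyset=g_H(B)$, and $\mu_{\{a\}}=g_H(B)$ for
$a\notin B$. For $a\in B$, the number $\mu_{\{a\}}$ is the maximum of $g_H$
over the fixed neighbors of $B$ that omit $a$.
\item[(b)] If $a$ and $b$ lie in different blocks, then
$\mu_{\{a,b\}}=\mu_{\{a\}}+\mu_{\{b\}}-\mu_\emptyset$.
\item[(c)] In Lemma~\ref{lem:fkfh}, the inequalities of the unfixed edges
inside classes can be replaced by $x(S)\ge\alpha v(S)$ for all coalitions
$S=B\setminus\{i,j\}$, where $i\ne j$ have the same class and sign.
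\end{enumerate}
\end{proposition}

\begin{proof}
Fix $x$ in the relative interior of $P_{k-1}$.

\step{The coalition $B$ maximizes $g_H$.}
Take an optimal solution of the dual of \eqref{eq:cover}, which is a
fractional matching of $G$. By complementary slackness, every edge $e$ in
its support has payoff $\alpha_1w(e)$ throughout $P_1$, so it belongs to
$H$. Every unfixed player is saturated, since that player has positive
payoff at $x\in P_1$.

Let $C$ be a class. The graph $H[C]$ is bipartite, and no edge of $H$
leaves it. So the fractional matching is perfect on $H[C]$, and its support
contains a perfect matching of $H[C]$. Hence $C$ is fixed and
$x(C)\le\alpha_1v_H(C)$. For $S\subseteq C$, Lemma~\ref{lem:first} now
gives
\[
 g_H(S)\le(\alpha-\alpha_1)v_H(S)\le(\alpha-\alpha_1)v_H(C)\le g_H(C).
\]
The function $g_H$ is a sum over the blocks, and $v_H=v$ on subsets of $F$.
So $B$ is fixed and maximizes $g_H$. The splitting over blocks also
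proves~(b).

\step{Optima that avoid a given set.}
Since $x\ge0$, the number $\mu_A$ is the maximum of $g_H(S)$ over the
coalitions $S$ disjoint from $A$. Choose a maximizer $S$ with $|B\sd S|$
minimum. An unfixed player has positive payoff, so every unfixed member of
$S$ is covered by a maximum-weight matching of $H[S]$. Thus $S$ is a
disjoint union of fixed edges and fixed players, and is itself fixed.

Apply Lemma~\ref{lem:parts} to $v_H$. If some part $A'$ of $B\sd S$ were
disjoint from $A$, then
\[
 g_H(S\sd A')\ge g_H(S)+g_H(B)-g_H(B\sd A')\ge g_H(S),
\]
contrary to the choice of $S$. So every part meets $A$, and
$|B\sd S|\le2|A|$. This proves~(a).

\step{Edges inside a class.}
Let $A=\{a,b\}$ be an unfixed edge inside a class $C$. Then $a$ and $b$
have the same sign $s$, and both lie in $B\setminus S$. They contribute
$2st_C$ to $x(B)-x(S)$, which is constant on $D$. Since $|B\sd S|\le4$ and
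$C\subseteq B$, cancellation forces $S=B\setminus\{a,b,i,j\}$ for two
players $i,j\in C$ of sign $-s$.

The coalition $B\setminus\{i,j\}=S\cup A$ has value at least
$w(A)+v_H(S)$. On $D$, its inequality therefore implies
$x(A)\ge\alpha w(A)+g_H(S)=\alpha w(A)+\mu_A$. Conversely, all coalitions
in (c) are unfixed, so their inequalities hold on $R(\alpha)$.
\end{proof}

For each class and sign, only the strongest inequality in (c) matters. So
$R(\alpha)$ is described by a pair system with $O(m)$ inequalities. Given
$v$ and $v_H$ on $B$ and its neighbors, this system can be written down in
$O(n^2)$ operations.

\subsection{Matching subroutines}\label{sec:subroutines}

One search of Edmonds' weighted matching algorithm takes $O(\sigma)$
operations on a graph $\Gamma$ with $O(n)$ vertices and $O(m)$ edges
\cite{Gab18}. A maximum-weight matching, with an optimal dual solution and
its blossoms, can therefore be computed in $O(n\sigma)$ operations. Given
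these data, each of the following standard tasks takes $O(\sigma)$
operations.
\begin{enumerate}
\item[(M1)] Restore optimality after one vertex is inserted or deleted
\cite{BD83,Gab18}.
\item[(M2)] Compute $\nu(\Gamma-i)$ for all vertices $i$ \cite{Gab85}.
\end{enumerate}
To use the perfect-matching versions of these results, add a copy of
$\Gamma$ with zero weights and join each vertex to its copy by an edge of
weight zero. For (M2), join a new root to all vertices by edges of weight
zero and run one search from it. The graph is factor-critical, so the
search ends with a single blossom containing all vertices. For each $i$,
the matching of this blossom that misses only $i$ is complementary to the
dual solution. Its weight is $\nu(\Gamma-i)$, and it equals the dual
objective minus the dual value of $i$.

These routines only add, subtract, halve and compare weights. In
particular, they accept lexicographically ordered vectors as weights.

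We represent a coalition $S$ by a graph $\Gamma_S$. Start from the graph
under consideration, which is $G$, $H$ or $G[F]$. To each vertex
$i\notin S$, attach a pendant vertex $i^\circ$ by an edge of weight $W+1$.
Up to the known total weight of the pendant edges, $\nu(\Gamma_S)$ is the
value of $S$. Adding or removing one player takes one use of (M1). We need
two procedures.

\step{Testing a level.}
Given $\alpha\ge\alpha_{k-1}$, find a maximum-weight matching in $G[F]$ for
the weights $\alpha w(ij)-x_i-x_j$. Its vertex set can serve as $B_F$. For
each player $i$, pass from $\Gamma_B$ to $\Gamma_{B\sd\{i\}}$ and apply
(M2). Deleting $j$ or $j^\circ$, as appropriate, gives the value of
$B\sd\{i\}\sd\{j\}$. Doing this for $G$ and for $H$ yields $v$ and $v_H$ on
all neighbors of $B$. Proposition~\ref{prop:sparse} and
Lemma~\ref{lem:pair}(a) then decide whether $\alpha\le\alpha_k$. This
\textbf{test} takes $O(n\sigma)$ operations.

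\step{Finding the best move.}
Given $S\subseteq F$ and prices $p_i$, insert two new vertices into the
graph $\Gamma_S$ built from $G[F]$. Join both to every $i\in S$ with weight
$p_i$, and to every $i^\circ$ with weight $W+1-p_i$. An optimal matching
covers every pendant vertex, because the pendant edge at $i$ is heavier
than every other edge at $i$. Let $A$ be the set of players $i$ for which
$i$ or $i^\circ$ is matched to a new vertex. The weight of the matching is
a constant plus $v(S\sd A)-p(S\sd A)$, and every $A\subseteq F$ with
$|A|\le2$ can be realized. So $O(\sigma)$ operations find the maximizer of
$v-p$ among $S$ and its neighbors inside $F$.

\subsection{Following the optimal coalition}\label{sec:path}

It remains to find an interval around $\alpha_k$ on which one coalition
$B_F$ is optimal. For $\alpha>0$, consider the convex piecewise linear
function
\[
 \varphi_F(\alpha)=\max_{S\subseteq F}\bigl(\alpha v(S)-x(S)\bigr).
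\]
Number the players $1,\dots,n$. Among the coalitions whose line agrees with
$\varphi_F$ on a given piece, call the one minimizing $\sum_{i\in S}2^i$
\textbf{canonical}. If $\alpha$ is not a breakpoint, let $B_F(\alpha)$ be
the canonical coalition of its piece. We write $\alpha^+$ and $\alpha^-$
for one-sided limits. Then $B_F(\alpha^\pm)$ is the unique maximizer of
$v-p$ for the lexicographic prices
\begin{equation}\label{eq:prices}
 p_i=(x_i/\alpha,\ \mp x_i,\ 2^i),
\end{equation}
where $v$ is placed in the first coordinate.

Rank the members of $F$ from $1$ to $|F|$ by nondecreasing payoff, breaking
ties by index. Let $\Phi_F(\alpha)\in[0,n^2]$ be the sum of the ranks in
$B_F(\alpha)$.

\begin{lemma}\label{lem:rank}
Away from breakpoints, the following statements hold.
\begin{enumerate}
\item[(a)] If $\alpha<\alpha'$, then
$|B_F(\alpha)\sd B_F(\alpha')|\le2\bigl(\Phi_F(\alpha')-\Phi_F(\alpha)\bigr)$.
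\item[(b)] If $F'\supseteq F$ is the set of fixed players in a later stage,
then $|\Phi_{F'}(\alpha)-\Phi_F(\alpha)|\le3n|F'\setminus F|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $B=B_F(\alpha)$ and $B'=B_F(\alpha')$. Let $A$ be a part of
$B\sd B'$, and let $\delta=x(B\sd A)-x(B)=x(B')-x(B'\sd A)$. The optimality
of $B'$, inequality \eqref{eq:exchange}, and the optimality of $B$ give, in
this order,
\[
 \delta/\alpha'\le v(B')-v(B'\sd A)\le v(B\sd A)-v(B)\le\delta/\alpha.
\]
Hence $\delta\ge0$. If $\delta=0$, then $B\sd A$ has the same line as $B$,
and $B'\sd A$ has the same line as $B'$. One of these two changes decreases
$\sum_{i\in S}2^i$, which is impossible for canonical coalitions.

So $\delta>0$. Passing from $B$ to $B\sd A$ therefore adds players, or
replaces a player by one of higher rank. Each part thus contributes at
least one to $\Phi_F(\alpha')-\Phi_F(\alpha)$.

(b) Put $B=B_F(\alpha)$ and $B'=B_{F'}(\alpha)$. Suppose that a part $A$ of
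$B\sd B'$ lies inside $F$. Then $B\sd A\subseteq F$ and
$B'\sd A\subseteq F'$. By \eqref{eq:exchange}, the total of $v-p$ over
these two coalitions is at least its total over $B$ and $B'$. This
contradicts the uniqueness of the maximizers.

So every part meets $F'\setminus F$, and $|B\sd B'|\le2|F'\setminus F|$.
Each member of $B\sd B'$ changes the rank sum by at most $n$. The rank of
each common member changes by at most $|F'\setminus F|$.
\end{proof}

\begin{lemma}\label{lem:list}
Let $0<\ell<u$ and $r=\Phi_F(u^-)-\Phi_F(\ell^+)$. Then $\varphi_F$ has at
most $r+1$ pieces on $(\ell,u)$. They can be listed, with their canonical
coalitions, in $O(n\sigma+r\sigma\log n)$ operations.
\end{lemma}

\begin{proof}
The bound on the number of pieces follows from Lemma~\ref{lem:rank}(a).

\step{Steepest ascent.}
Let $p$ be as in \eqref{eq:prices}, and let $B$ be the maximizer of $f=v-p$
on the subsets of $F$. Let $S\ne B$, and let $A$ maximize $f(S\sd A)$ over
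$A\subseteq F$ with $|A|\le2$. For a part $A_0$ of $S\sd B$ we have
$f(S\sd A_0)\ge f(S)+f(B)-f(B\sd A_0)>f(S)$. So $A\ne\emptyset$.

We claim that $A\subseteq S\sd B$. Otherwise some $i\in A$ lies in
$(S\sd A)\sd B$. Let $A'$ be the part of this set that contains $i$. Then
\[
 f(S\sd A\sd A')\ge f(S\sd A)+f(B)-f(B\sd A')>f(S\sd A),
\]
although $|A\sd A'|\le2$. This contradicts the choice of $A$. Hence,
starting from a solved graph $\Gamma_S$, repeated best moves reach and
recognize $B$ in $O((1+|S\sd B|)\sigma)$ operations.

\step{Listing the pieces.}
Compute $B_F(\ell^+)$ and $B_F(u^-)$ by ascent from $\emptyset$, in
$O(n\sigma)$ operations. If they coincide, there is only one piece.

Otherwise we use the following recursive step. Let $B$ and $B'$ be the
canonical coalitions of two different pieces, with that of $B$ on the left.
Their lines cross at a level $\gamma$ between the pieces. Compute
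$B''=B_F(\gamma^+)$ by running two ascents in alternation, from copies of
$\Gamma_B$ and $\Gamma_{B'}$, until one of them finishes. If $B''=B'$, then
$\gamma$ is the only breakpoint between the two pieces, and the step has
cost $O(\sigma)$. Otherwise the piece of $B''$ lies strictly between them,
and we recurse on $(B,B'')$ and $(B'',B')$.

In the latter case, the difference of the rank sums of $B'$ and $B$ splits
into positive integers $r_1$ and $r_2$. By Lemma~\ref{lem:rank}(a), the
step costs $O(\min\{r_1,r_2\}\sigma)$. The recurrence
$T(r_1+r_2)\le T(r_1)+T(r_2)+O(\min\{r_1,r_2\})$ has the solution
$T(r)=O(r\log(r+1))$, and $r\le n^2$.
\end{proof}

\subsection{The algorithm}\label{sec:alg2}

Listing all pieces in every stage would cost a further factor of about $n$.
Instead, Algorithm~\ref{alg:matching} keeps a set $Q$ of levels, called
\textbf{checkpoints}, and lists only the pieces between two consecutive
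checkpoints. By Lemma~\ref{lem:rank}(b), checkpoints placed in one stage
remain useful until many more players have become fixed.

\begin{algorithm}[t]
\caption{Nucleon of a matching game}\label{alg:matching}
\begin{algorithmic}[1]
\State compute $\alpha_1$ and $D=\aff P_1$;\ $Q\gets\{W+1\}$;\ $k\gets2$
\While{$D$ is not a point}
 \State add $\alpha_{k-1}$ to $Q$ and discard all smaller checkpoints
 \State by binary search, find consecutive checkpoints
        $\ell_k\le\alpha_k<u_k$
 \State list the pieces of $\varphi_F$ on $(\ell_k,u_k)$
 \State add to $Q$ each listed breakpoint at which
        $\lfloor\Phi_F/n\rfloor$ increases
 \State by binary search, find the listed piece $[\ell,u]$ with
        $\ell\le\alpha_k<u$\label{line:piece}
 \State compute $\alpha_k$ and $D\gets\aff P_k$ from the coalition of this
        piece\label{line:solve}
 \State $k\gets k+1$
\EndWhile
\State \Return the point $D$
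\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
Both binary searches use the test of Section~\ref{sec:subroutines}. A stage
adds at most $n+1$ checkpoints and lists at most $n^2+1$ pieces. So each
stage makes $O(\log n)$ tests.

\step{Solving a stage.}
After line~\ref{line:piece}, Proposition~\ref{prop:sparse} applies with a
single coalition $B$ on all of $[\ell,u]$. Compute $v$ and $v_H$ on its
neighbors. As functions of $\alpha$, the numbers $\mu_{\{a\}}$ and the
strongest bounds in Proposition~\ref{prop:sparse}(c) are upper envelopes of
$O(n^2)$ lines in total. Sort the breakpoints of these envelopes. With
$O(\log n)$ further tests, shrink the interval until it has no such
breakpoint in its interior, keeping $\ell\le\alpha_k<u$.

All $O(m)$ inequalities are now linear in $\alpha$. A function $\mu_A$ that
is linear on $[\ell,u]$ agrees there with the line of one matching $M$. The
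inequality of $A$ then reads $x(A\cup V(M))\ge\alpha(w(A)+w(M))$. So every
inequality has the form required by Lemma~\ref{lem:pair}(b), and that lemma
carries out line~\ref{line:solve}. This proves correctness. Apart from the
listing, a stage costs $O(n\sigma\log n)+\RC(n,m)$ operations.

\step{The cost of listing.}
Write $F_k$ and $\Phi_k$ for $F$ and $\Phi_F$ in stage $k$, and put
\[
 r_k=\Phi_k(u_k^-)-\Phi_k(\ell_k^+),\qquad
 c_k=\Phi_k(\ell_k^+)+9n|F_k|+nk.
\]
We claim that
\begin{equation}\label{eq:clock}
 c_k-c_j\ge\min\{r_j,r_k\}\qquad\text{for }j<k.
\end{equation}
Let $h=|F_k\setminus F_j|$. We have
$\ell_k\ge\alpha_{k-1}\ge\alpha_j\ge\ell_j$, and Lemma~\ref{lem:rank}(b)
gives
\[
 c_k-c_j\ge\Phi_j(\ell_k^+)-\Phi_j(\ell_j^+)+6nh+n.
\]
If $\ell_k\ge u_j$, the right side is at least $r_j$, because $\Phi_j$ is
nondecreasing.

Otherwise $u_j$ is still a checkpoint in stage $k$, so
$(\ell_k,u_k)\subseteq(\ell_j,u_j)$. This interval contains none of the
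checkpoints added in stage $j$. Hence $\Phi_j$ varies by less than $n$ on
it. Applying Lemma~\ref{lem:rank}(b) at both ends gives
$r_k\le n+6nh\le c_k-c_j$. This proves \eqref{eq:clock}.

Every $c_k$ lies in $[0,11n^2]$. For $i\ge2$, take the $i$ stages with the
largest values $r_k$, and apply \eqref{eq:clock} to consecutive ones among
them. It follows that the $i$th largest value is at most $11n^2/(i-1)$. The
largest is at most $n^2$. Hence $\sum_kr_k=O(n^2\log n)$. By
Lemma~\ref{lem:list}, all listings together cost $O(n^2\sigma\log^2n)$
operations. This proves the first bound of the theorem.

\step{The deterministic bound.}
Insert \eqref{eq:rc}. Since $n\le m\le n^2$, we have
$n^2\sigma=O(n^{5/2}m^{3/4})$, which gives the stated count. Levels and
offsets have polynomial length by Section~\ref{sec:first}. So do all
checkpoints and other trial levels, each of which is a previous level,
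$W+1$, or the crossing point of two lines determined by offsets and
coalition values. The matching and shortest-path routines apply
polynomially many additions, subtractions and halvings to numbers of
polynomial length. Thus the algorithm is strongly polynomial.

\step{The randomized bound.}
Hair, Li, Li and Zhang \cite[Theorem~1.1]{HLLZ26} compute single-source
shortest paths with arbitrary real lengths in time $m^{1+o(1)}$, with high
probability. Run their algorithm from an added source under this time
limit, and check whether the output is a feasible potential. This detects
negative cycles with high probability, and $O(\log n)$ repetitions make the
error probability smaller than any fixed inverse polynomial.

Parametric search \cite{Meg83}, as stated in \cite[Theorem~2.1]{BHK17},
combines a sequential test of cost $T$ with a parallel test of work $P$ and
depth $d$. It finds the critical parameter in $O(P+dT\log P)$ operations.
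Use Bellman--Ford as the parallel test, with $P=O(nm)$ and $d=O(n\log n)$.
This gives $\RC(n,m)=nm^{1+o(1)}$ with high probability, and the last claim
follows.
\end{proof}

\section{Conclusions}

The nucleon of a matching game with nonnegative rational weights can be
computed combinatorially in strongly polynomial time, as asked in
\cite{AC26}. Strong polynomiality needs only monotonicity and the exchange
inequality. The graph is used to lower the cost to that of $O(n\log^2n)$
matchings and fewer than $n$ ratio cycles. Our results do not address the
capacity-two and width-two questions of \cite{AC26}.

Two further questions arise. Since $x^*(N)=W$, computing the nucleon is at
least as hard as computing the maximum weight of a matching. Can work be
shared between stages so that polylogarithmically many matching and
ratio-cycle computations suffice? And can the number of value queries for
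exchange games be reduced from $O(n^4)$ towards the $O(n^2)$ that suffice
when the core is nonempty (Lemma~\ref{lem:first} and
Remark~\ref{rem:core})?

\end{document}
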